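\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\piv}{\mathrm{piv}}

\begin{document}
\title{Minimal vertex covers on random graphs of any fixed connectivity:\\
subexponentially many clusters and a unique local backbone law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vertex covers of minimum size are studied on the random graph $G_{N,c/N}$ for
every fixed $c>0$, including the range $c>e$ beyond the replica-symmetric
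solution. These covers are exponentially numerous. We prove that with high
probability they form only $e^{o(N)}$ clusters under exchanges of single
vertices, as suggested by simulations of Barthel and Hartmann. For Max-Cut,
Max-2-SAT and the $\pm J$ spin glass on the same graph, the growth rate of the
number of ground-state clusters tends to zero as the number of spins allowed to
change in one step increases. We then consider the local backbone of a cover,
{\it i.e.} the vertices which cannot be changed by $k$ exchanges, where
$k\to\infty$ after $N\to\infty$. We prove that all covers of asymptotically
minimum size have the same limiting backbone statistics, and that in this limit
the other vertices are grouped into pairs. Up to $o(N)$, the ground-state entropy
is that of a single 2-SAT formula on such pairs. The limit law is shown to exist,
but is not computed.
\end{abstract}

\section{Introduction}

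Random instances of hard optimization problems are a common testing ground for
computer science, probability theory and statistical physics. Much of the
physical picture concerns the geometry of the set of optimal solutions. For
random parity constraints on three variables, this set can break into
exponentially many distant clusters \cite{IKKM}. In other problems the degeneracy
is thought to come from local rearrangements of comparatively few basic
solutions. Deciding rigorously between these possibilities has usually required
an exact solution of the model.

Weigt and Hartmann \cite{WH} treated the minimal vertex covers of a random graph
of connectivity $c$ as the densest packings of a hard-sphere lattice gas. For
$c<e$ they arrived at a simple description. Part of the graph is frozen into a
backbone, the rest consists of adjacent pairs sharing one sphere, and the entropy
comes from moving spheres within pairs. For $c>e$ their replica-symmetric
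solution becomes inconsistent, and their one-step broken solution does not
reproduce the measured backbone. The organization of the covers in this range
remained open.

Here we prove that the qualitative part of their description holds at every fixed
connectivity, provided the backbone is attached to an individual cover and
defined by bounded rearrangements. There are subexponentially many clusters. All
nearly minimal covers have the same local backbone statistics, and the mobile
vertices come in pairs which carry the entropy. The proofs use neither the value
of the optimum nor any assumption on replica-symmetry breaking. They give no
formula for the limit law, and they do not show that the entropy per vertex
converges.

Section \ref{sec:model} contains the definitions and a review of earlier work, and
section \ref{sec:results} states the results. Clusters are counted in section
\ref{sec:count}. Section \ref{sec:pairs} describes the pairs and bounds the size
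of rearrangements. Section \ref{sec:unique} combines both to prove uniqueness of
the backbone law. An outlook follows, and three technical proofs are given in
appendices.

\section{The model}\label{sec:model}

\subsection{Covers, packings and related problems}

A vertex cover is a set of vertices meeting every edge. As in \cite{WH},
{\it minimal} means of smallest cardinality. The complement of a cover is an
independent set, which we call a {\it packing}. Its vertices are {\it occupied}
and the others are {\it empty}. Let $\alpha(G)$ be the size of a densest packing
of a graph $G$ on $N$ vertices. A packing $I$ is {\it $\eta$-optimal} if
$|I|\ge\alpha(G)-\eta N$.

\begin{definition}
A slide moves one sphere of a packing along an edge so that the result is again a
packing. A cluster is an equivalence class of densest packings, or of minimal
covers, under sequences of slides.
\end{definition}

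\begin{definition}
For a packing $I$, let $M_k(I)$ be the set of edges used by some sequence of at
most $k$ slides starting from $I$. Let $U_k(I)$ be the set of vertices of $I$
lying on no edge of $M_k(I)$.
\end{definition}

Thus $U_k(I)$ is the uncovered backbone at scale $k$, and the empty vertices lying
on no edge of $M_k(I)$ are the covered backbone. Both sets depend on $I$. They
must be distinguished from the backbone of \cite{WH}, which is common to all
minimal covers.

Clusters will be counted in a more general setting. A {\it two-state pair model}
asks for the maximum $H^*$ of
\begin{equation}\label{eq:H}
H(\sigma)=\lambda\sum_v\sigma_v+\sum_{\{u,v\}\in E}J_{uv}(\sigma_u,\sigma_v),
\qquad \sigma\in\{0,1\}^N .
\end{equation}
Here $\lambda$ is a real constant. The couplings $J_{uv}$ are drawn independently
from a fixed law on finitely many functions, and this law is invariant under
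exchange of the two arguments. They are real-valued, except that
$J(1,1)=-\infty$ is allowed. Maximizers are {\it ground states}, and $\sigma$ is
$\eta$-optimal if $H(\sigma)\ge H^*-\eta N$. Packings, Max-Cut, the $\pm J$ spin
glass and Max-2-SAT with one random clause per edge are all of this form.

\subsection{Random graphs and local limits}

From now on $G=G_{N,c/N}$ has vertex set $\{1,\dots,N\}$, each edge is present
independently with probability $c/N$, and $c>0$ is fixed. ``Whp'' means with
probability tending to one as $N\to\infty$. The ball $B_r(v)$ consists of the
vertices at distance at most $r$ from $v$ and of the edges having an end at
distance less than $r$. Its number of vertices is $|B_r(v)|$. A function of a
marked graph and a vertex $v$ is {\it local of range $R$} if it is determined by
the isomorphism type of the marked ball $B_R(v)$. Constants $C_r$ depend only on
$c$ and $r$, and may change from line to line. We use four standard facts.

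\begin{itemize}
\item[(F1)] $\alpha(G)/N$ converges in probability to a constant
$\alpha_c=1-x_c(c)$ \cite{BGT}.

\item[(F2)] The empirical law of the balls converges in probability to their law
in the Galton--Watson tree $(T,o)$ with Poisson$(c)$ offspring, also in the
presence of i.i.d.\ marks. All moments of $|B_r(v)|$ are bounded in $N$. If $G$
carries arbitrary random marks from a finite set, then $G$ seen from a uniform
root has subsequential limits in law. These {\it local limits} are marked
versions of $(T,o)$ and obey the mass-transport principle \cite{AL}.

\item[(F3)] Whp, every vertex set $A$ has at most $C_r\sqrt{|A|N}$ vertices
within distance $r$. In a local limit,
$\PP(B_r(o)\cap A\neq\emptyset)\le C_r\,\PP(o\in A)^{1/2}$ for every vertex set
$A$ defined without reference to the root. Both bounds follow from (F2) and the
Cauchy--Schwarz inequality.

\item[(F4)] Call a sequence of random configurations {\it asymptotically optimal}
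if $\E[H^*-H(\sigma)]=o(N)$. Its local limits are almost surely {\it locally
optimal}: no change of finitely many spins increases $H$. Otherwise a positive
expected fraction of the vertices of $G$ would have an improvement nearby, inside
a ball of bounded size. Making a linear number of distant improvements would
contradict asymptotic optimality.
\end{itemize}

\subsection{Previously known results}

For $c\le e$, leaf removal deletes all but $o(N)$ of the edges \cite{KS,BG}. This
gives local control of the optimal covers; see \cite{GNS} for weighted versions.
For $c>e$ a core of linear size remains. At large $c$, the packings of a given
size between $1+\varepsilon$ and $2-\varepsilon$ times $N\ln c/c$ shatter into
exponentially many distant classes \cite{CE}.

Definition 1 is due to Barthel and Hartmann \cite{BH}. They showed that a tree has
one cluster. For $c>e$ they observed a slowly growing number of clusters, and they
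considered it likely that the growth is subexponential. A cavity calculation of
the ground-state entropy is given in \cite{ZZ}.

The closest rigorous results concern random $d$-regular graphs. Ding, Sly and Sun
\cite{DSS} encoded clusters by frozen vertices and matched free pairs, and
determined the independence number for large $d$. Cs\'oka and Harangi \cite{CH}
extended the formula for the independence ratio to $d\ge20$. In that range they
also identified the local limit of the frozen configuration as an explicit Markov
law. Their identification rests on a first-moment count which is tight at the
optimum, and they show that no law of that family is the limit for $3\le d\le19$.
The arguments below need no such count.

\section{Results}\label{sec:results}

\begin{theorem}\label{thm:count}
Fix $c>0$.
\begin{itemize}
\item[(a)] The number $K$ of clusters of minimal vertex covers of $G_{N,c/N}$
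satisfies $\E\ln K=o(N)$. In particular, $K=e^{o(N)}$ whp.
\item[(b)] In a two-state pair model on $G_{N,c/N}$, join two ground states if
they differ in at most $k$ spins, and let $K_k$ be the number of connected
classes. For every $\varepsilon>0$ there is a $k$ such that
$\E\ln K_k\le\varepsilon N$ for all large $N$.
\end{itemize}
\end{theorem}

The restriction to pair interactions cannot be dropped, since (b) fails for parity
constraints on three spins \cite{IKKM}.

\begin{theorem}\label{thm:law}
For every $c>0$ there is a law $\PP_c$ of the Poisson tree $(T,o)$, decorated with
a vertex set $U$ and an edge set $M$, which has the following properties.
\begin{itemize}
\item[(a)] Let $g$ be a $[0,1]$-valued function of the isomorphism type of a
decorated ball of radius $r$, and let $\varepsilon>0$. For every sufficiently
large $k$ there is an $\eta>0$ such that whp all $\eta$-optimal packings $I$
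satisfy
\[
\Big|\frac1N\sum_v g\big(B_r(v),U_k(I),M_k(I)\big)
-\E_c\,g\big(B_r(o),U,M\big)\Big|\le\varepsilon .
\]
\item[(b)] Almost surely $M$ is a matching, and no infinite path alternates
between edges in $M$ and edges outside $M$. Moreover
$1-x_c(c)=\PP_c(o\in U)+\frac12\PP_c(o\text{ lies on an edge of }M)$.
\item[(c)] If $I$ is a uniformly random densest packing and $k'>k\ge4$ are fixed,
then
\[
\limsup_{N\to\infty}\frac1N\,\E\,|M_{k'}(I)\setminus M_k(I)|\le\frac{8}{c\sqrt k}\,.
\]
\end{itemize}
\end{theorem}

Part (a) holds simultaneously for all nearly minimal covers, however they are
selected. It would be false for the covers themselves, whose local statistics can
be changed by biasing the spheres within their pairs.

\begin{corollary}\label{cor:entropy}
Fix $c>0$. Whp there are a matching $M'$ in $G$ and a set $U'$ of vertices not
on $M'$, with $|U'|+|M'|=\alpha(G)$, such that the packings consisting of $U'$ and
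one end of each edge of $M'$ form a fraction $e^{-o(N)}$ of all densest packings.
\end{corollary}

These packings are the solutions of a 2-SAT formula with one variable for each
edge of $M'$.

\section{The number of clusters}\label{sec:count}

In this section we work with a general two-state pair model. A {\it $k$-move}
flips a set $D$ of at most $k$ spins, where $D$ induces a tree and the flip leaves
$H$ unchanged. A {\it round} performs $k$-moves simultaneously on disjoint,
mutually non-adjacent sets. It also leaves $H$ unchanged.

\begin{proposition}\label{prop:rep}
For every $\varepsilon>0$ there are $k$, $\ell$, $\eta>0$ and a set $\cC$ of
configurations, determined by $G$ and its couplings, such that
\begin{itemize}
\item[(i)] $\E\ln|\cC|\le\varepsilon N$ for all large $N$;
\item[(ii)] every ground state can be taken into $\cC$ by $k$-moves;
\item[(iii)] whp, every $\eta$-optimal configuration can be taken into $\cC$ in
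at most $\ell$ rounds.
\end{itemize}
\end{proposition}

Parts (i) and (ii) give Theorem \ref{thm:count}(b). They also give Theorem
\ref{thm:count}(a), because by the next lemma a $k$-move on a densest packing is
a sequence of slides, whatever the value of $k$.

\begin{lemma}\label{lem:forest}
Let $I$ be a locally optimal packing of a locally finite graph. Let $I'$ be a
packing such that $I\triangle I'$ induces a forest and
$|I'\setminus I|=|I\setminus I'|=n<\infty$. Then $I'$ is reached from $I$ by $n$
slides.
\end{lemma}

\begin{proof}
For $n\ge1$ the forest has fewer than $2n$ edges, and it contains all edges
between $I'\setminus I$ and $I$. Hence some $x\in I'\setminus I$ has at most one
neighbor in $I$. By local optimality it has exactly one. Slide this sphere to $x$
and use induction.
\end{proof}

\subsection{Choice of representatives}

Fix integers $k,L\ge2$, and assign vertex $v$ to the {\it block}
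$b(v)=\lceil Lv/N\rceil$. Call $v$ {\it unsettled} in $\sigma$ if $\sigma_v=1$
and there is a $k$-move $D\ni v$ with $b(w)>b(v)$ for all other $w\in D$. This
property is determined by the spins, couplings and blocks in $B_k(v)$. Let
$Q(\sigma)$ be the number of unsettled vertices, and put
\[
\cC=\{\sigma:\ \sigma\text{ is $\eta$-optimal and }Q(\sigma)\le\beta N\}.
\]
Parts (ii) and (iii) hold for all $\eta,\beta>0$. Indeed, a move as above lowers
$\sum_v\sigma_vk^{L-b(v)}\in[0,k^LN]$ by at least one. So every ground state can
be taken to a ground state with $Q=0$, which proves (ii).

If $Q(\sigma)>\beta N$, choose a maximal family of disjoint, non-adjacent moves of
this kind, say $n$ of them. Every unsettled vertex is within distance $k$ of their
union. By (F3), whp this forces $n\ge\beta^2N/(kC_k^2)$. Such a round can be
repeated at most $k^{L+1}C_k^2/\beta^2$ times, which proves (iii).

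\subsection{Entropy of the representatives}

To prove (i), consider the Gibbs measure
\[
\nu(\sigma)=\Xi^{-1}\exp\{\mu H(\sigma)-\theta Q(\sigma)\},\qquad \mu,\theta>0,
\]
with entropy $S$ and averages $\langle\cdot\rangle$. We have
$\ln\Xi=S+\mu\langle H\rangle-\theta\langle Q\rangle$. Also $\ln\Xi\ge\mu H^*$,
since some ground state has $Q=0$. Therefore
\begin{equation}\label{eq:apriori}
\mu\langle H^*-H\rangle+\theta\langle Q\rangle\le S\le N .
\end{equation}
Restricting the sum $\Xi$ to $\cC$ gives
\begin{equation}\label{eq:CS}
\ln|\cC|\le S+(\mu\eta+\theta\beta)N .
\end{equation}

We estimate $S$ by revealing spins. Fix $\gamma_0\in(0,1/2)$, draw $\gamma$
uniformly from $[0,\gamma_0]$, and let $\Pi$ contain each vertex independently
with probability $\gamma$. Let $o$ be a uniform vertex and let $\sigma$ be drawn
from $\nu$. Call a vertex $w$ {\it pinned} if $w\in\Pi$ or $b(w)<b(o)$. Put
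$B=B_k(o)$. Let $\rho$ be the conditional law of $\sigma_B$ given the graph, the
couplings, $\gamma$, $\Pi$, $o$ and the pinned spins, and put
$p=\rho(\sigma_o=1)$.

The entropy of a bit of mean $p$ is at most $2\sqrt{p(1-p)}$. Revealing first
$\sigma_\Pi$ and then the blocks in increasing order, we obtain
\begin{equation}\label{eq:chain}
\E S/N\le\gamma_0+2\big(\E\,p(1-p)\big)^{1/2}.
\end{equation}
We claim that
\begin{equation}\label{eq:key}
\limsup_{\mu\to\infty}\ \limsup_{N\to\infty}\ \E\,p(1-p)\le
\frac{2}{\sqrt{k\gamma_0}}+\frac1\theta+\frac{C_k}{L}\,.
\end{equation}
Part (i) follows from (\ref{eq:CS})--(\ref{eq:key}) by choosing first $\gamma_0$,
then $k$, then $L$ and $\theta$, then $\mu$, and finally $\eta$ and $\beta$.

The proof of (\ref{eq:key}) uses the following lemma, proved in appendix
\ref{app:cavity}. It is a variant of the fact that pinning produces Bethe states
\cite{CP}. Put $n_o=|B_{2k}(o)|$.

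\begin{lemma}\label{lem:cavity}
Fix all parameters except $N$. There are random laws $\pi,\rho'$ on $\{0,1\}^B$,
determined by the same data as $\rho$, such that $\|\rho-\rho'\|_{TV}\to0$ in
probability. Whp $B$ is a tree, $\pi$ is a Markov chain indexed by $B$, and
\[
e^{-2\theta n_o}\pi\le\rho'\le e^{2\theta n_o}\pi .
\]
\end{lemma}

Note that the last bounds do not involve $\mu$. Take a sequence $\mu\to\infty$,
$N\to\infty$ which attains the left side of (\ref{eq:key}), with $N$ growing so
fast that the errors in the lemma vanish. Pass to a subsequence along which
$(B,n_o,\rho,\pi,\sigma_B)$ converges in law, where $B$ carries its couplings and
blocks. In the limit, $\sigma_B$ still has conditional law $\rho$, and $\rho$ has
the same support $\cS$ as $\pi$. This support has three properties.
\begin{itemize}
\item[(S1)] A configuration belongs to $\cS$ if its value on each vertex and on
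each edge occurs in some member of $\cS$. This holds because a limit of Markov
chains on a finite tree is a Markov chain.
\item[(S2)] No member of $\cS$ can be improved by changing spins at distance less
than $k$ from $o$. This follows from (\ref{eq:apriori}) and (F4).
\item[(S3)] All members of $\cS$ agree on the vertices $w$ with $b(w)<b(o)$.
\end{itemize}

We have $\E\,p(1-p)=\E\,\sigma_o(1-p)$. Suppose that $\sigma_o=1$ and $p<1$. The
spins which must change if $\sigma_o$ changes form the set
\[
D^*=\{w\in B:\ \tau_w\ne\sigma_w\text{ for all }\tau\in\cS\text{ with }\tau_o=0\}.
\]
Let $D$ be the connected component of $o$ in $D^*$.

{\it Small $D$.} Let $\sigma^D$ be obtained from $\sigma_B$ by flipping $D$. On
$D$ it agrees with every $\tau\in\cS$ having $\tau_o=0$, and outside $D$ it agrees
with $\sigma_B$. If an edge joins $u\in D$ to $w\notin D$, then $w\notin D^*$. So
some $\tau\in\cS$ has $\tau_o=0$ and $\tau_w=\sigma_w$, and this $\tau$ agrees
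with $\sigma^D$ on the edge. By (S1), $\sigma^D\in\cS$. This is the step which
needs two states and pair interactions.

If $|D|\le k$, then (S2) applied to $\sigma_B$ and to $\sigma^D$ shows that $D$ is
a $k$-move. By (S3), either $o$ is unsettled or another vertex of $B$ lies in the
block of $o$. By (\ref{eq:apriori}), these events have total probability at most
$1/\theta+C_k/L$.

{\it Large $D$.} Reveal in addition each spin of $B$ independently with
probability $1/k$, and let $p'$ be the new conditional mean of $\sigma_o$. At
finite $N$, let $\phi(\gamma)$ be the mean of $p^2$ at pinning density $\gamma$.
By Jensen's inequality $\phi$ is non-decreasing, and its values lie in $[0,1]$.
Hence
\[
\E(p'-p)^2\le\frac1{\gamma_0}\int_0^{\gamma_0}
\big[\phi(\gamma+1/k)-\phi(\gamma)\big]\,d\gamma\le\frac1{k\gamma_0}\,.
\]
The conditional mean of $(p'-p)^2$ given $(B,\rho)$ is continuous in $\rho$, so
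this bound also holds in the limit. If $|D|>k$, some spin of $D$ is revealed with
probability at least $1-1/e>1/2$. In that case $p'=1$ by the definition of $D^*$.
Thus
\[
\E\big[\sigma_o(1-p);\,|D|>k\big]\le2\,\E|p'-p|\le\frac2{\sqrt{k\gamma_0}}\,.
\]
This proves (\ref{eq:key}), and with it Proposition \ref{prop:rep} and Theorem
\ref{thm:count}. \qed

\section{Pairs and their rearrangements}\label{sec:pairs}

\subsection{Pairs on a tree}

We return to packings. Let $I$ be a locally optimal packing of a locally finite
tree, and let $[I]$ be the set of packings reached from it by finitely many
slides. All of them are locally optimal. Put $M(I)=\bigcup_kM_k(I)$ and
$U(I)=\bigcap_kU_k(I)$. We call the edges of $M(I)$ {\it pairs}, and we call
$(U(I),M(I))$ the {\it local backbone}. It depends only on $[I]$. Forms of part
(a) below appear in \cite{BH,CH}.

\begin{lemma}\label{lem:pairs}
\begin{itemize}
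\item[(a)] $M(I)$ is a matching, and every member of $[I]$ occupies exactly one
end of each pair.
\item[(b)] Draw an arrow $e\to e'$ between distinct pairs if, in $I$, the empty
end of $e$ is adjacent to the occupied end of $e'$. Let $\Out(e)$ consist of $e$
and all pairs reachable from it. Then $e\in M_k(I)$ if and only if
$|\Out(e)|\le k$. In particular $\Out(e)$ is finite.
\item[(c)] If $I'$ is another locally optimal packing and all components of
$I\triangle I'$ are finite, then $I$ and $I'$ have the same local backbone.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $I_1,I_2\in[I]$ be related by a slide from $z$ to $x$. Suppose that
$I_3\in[I]$ contains neither $x$ nor $z$. Deleting the edge $xz$ splits the tree
into parts $T_x$ and $T_z$. Both $(I_3\cap T_x)\cup(I_1\cap T_z)$ and
$(I_2\cap T_x)\cup(I_3\cap T_z)$ are packings. Their gains in size relative to $I$
add up to one, which contradicts local optimality. So every member of $[I]$
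occupies one end of each pair. If two pairs shared a vertex, sliding the sphere
away from that vertex along one of them would leave the other empty.

(b) A member of $[I]$ in which $e$ is flipped has all of $\Out(e)$ flipped. So at
least $|\Out(e)|$ slides are needed to use $e$. Conversely, flip exactly the pairs
of $\Out(e)$. The newly occupied vertices lie together with $U(I)$ in a member of
$[I]$, and their occupied neighbors in other pairs have been vacated. The result
is therefore a packing, and Lemma \ref{lem:forest} applies.

(c) Flipping one component of $I\triangle I'$ in $I$ or in $I'$ gives a packing.
By local optimality of both, the component has equally many vertices in $I$ and
in $I'$. By Lemma \ref{lem:forest}, some member of $[I]$ agrees with $I'$ on any
prescribed finite set. Every finite sequence of slides from $I'$ can thus be
performed from a member of $[I]$. Hence $M(I')\subset M(I)$, and equality follows
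by symmetry. All vertices of $I\triangle I'$ lie on pairs, so also $U(I')=U(I)$.
\end{proof}

Define $\In(e)$ like $\Out(e)$, with the arrows reversed. Both sets depend on the
positions of the spheres. They are contained in the set $A(e)$ of pairs lying on
paths which start with $e$ and alternate between pairs and other edges. The set
$A(e)$ depends only on the tree and on $M(I)$.

Once an alternating path leaves a pair through its occupied end, it enters all
later pairs through their empty ends. From then on it follows reversed arrows.
Consequently
\begin{equation}\label{eq:alt}
A(e)\subset\bigcup\big\{\In(e'):\ e'\text{ belongs to, or is adjacent to a pair
of, }\Out(e)\big\}.
\end{equation}

\subsection{A uniform bound on rearrangements}

Consider a random packing $\sigma$ of $G$ together with a random set $O$ of
{\it open} vertices. Call $(\sigma,O)$ {\it insertion tolerant} if
\begin{equation}\label{eq:tol}
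\PP(G=G_0+xy,\ \sigma=I_0,\ O=O_0)\ \ge\ \frac cN\,\PP(G=G_0,\ \sigma=I_0,\ O=O_0)
\end{equation}
whenever $x,y\in O_0$ are distinct, non-adjacent in $G_0$, and not both in $I_0$.
A uniformly random densest packing is insertion tolerant with all vertices open.
Indeed, adding $xy$ keeps a densest packing $I_0$ densest and can only remove
competitors.

Call a pair open if both its ends are open. Define $\Out^\circ(e)$ and
$\In^\circ(e)$ using open pairs only.

\begin{proposition}\label{prop:tail}
In every local limit of an asymptotically optimal, insertion tolerant sequence,
and for every $j\ge4$,
\[
\PP\big(o\text{ is the occupied end of an open pair $e$ with }
|\Out^\circ(e)|\ge j\big)\le\frac8{c\sqrt j}\,.
\]
The same bound holds for $\In^\circ$.
\end{proposition}

The proof is given in appendix \ref{app:tail}. What matters below is that the
constants in the next corollary do not depend on the sequence.

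\begin{corollary}\label{cor:tame}
Given $c$, $r$ and $\varepsilon>0$, there are $k_0$ and $\varepsilon'>0$ with the
following property. In every such limit with $\PP(o\notin O)\le\varepsilon'$, the
event
\[
\mathcal A=\{|A(e)|\le k_0\text{ for all pairs $e$ meeting }B_r(o)\}
\]
has probability at least $1-\varepsilon$.
\end{corollary}

\begin{proof}
Call a vertex $j$-bad if it is the occupied end of a pair with $|\Out|\ge j$ or
$|\In|\ge j$. The first $j$ pairs found in an exploration of either set lie within
distance $2j$. Hence
\[
\PP(o\text{ is $j$-bad})\le\frac{16}{c\sqrt j}+C_{2j}\sqrt{\varepsilon'}\,.
\]
By (F3) we can choose $j$, then $j'$, then $\varepsilon'$ such that, with
probability at least $1-\varepsilon/2$, there is no $j$-bad vertex in $B_{r+1}(o)$
and no $j'$-bad vertex in $B_{r+2j+2}(o)$. By (\ref{eq:alt}), all the sets $A(e)$
in question then lie in $B_{r+2j+2j'+2}(o)$. Choose $k_0$ so that this ball has at
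most $k_0$ vertices with probability at least $1-\varepsilon/2$.
\end{proof}

\section{Uniqueness of the backbone law}\label{sec:unique}

Give the vertices i.i.d.\ marks $\chi_v$, independent of $G$. A mark equals $0$
with probability $1-\delta$, and $\pm1$ with probability $\delta/2$ each. We show
that the local backbone of a nearly optimal packing cannot be correlated with
these marks. We then show that two different backbone laws would produce such a
correlation.

\subsection{Independence from the marks}

\begin{lemma}\label{lem:blind}
Let $\sigma$ be an asymptotically optimal packing, which may depend on the marks.
In every local limit $(T,o,I,\chi)$, the mark $\chi_o$ is independent of
$(T,o,U(I),M(I))$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and apply Proposition \ref{prop:rep}. Whp there are packings
$\sigma=\sigma^0,\dots,\sigma^\ell$ of equal size, with $\sigma^\ell\in\cC$, such
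that consecutive ones differ on components of at most $k$ vertices.

Fix a value $a$ of the mark and a local function $\varphi\in[0,1]$ of a graph and
a packing. The set $\cC$ is independent of the marks. Hoeffding's maximal
inequality therefore gives, for large $N$,
\[
\E\max_{I'\in\cC}\Big|\sum_v\big(1_{\{\chi_v=a\}}-\PP(\chi_v=a)\big)
\varphi(G,I',v)\Big|\le\E\sqrt{\tfrac12N\ln(2|\cC|)}\le N\sqrt\varepsilon\,.
\]
Pass to a further subsequence along which all the packings have a joint local
limit $I=I^0,\dots,I^\ell$. The covariance of $1_{\{\chi_o=a\}}$ and
$\varphi(T,I^\ell,o)$ is then at most $\sqrt\varepsilon$ in absolute value. By
approximation, this extends to all measurable $\varphi\in[0,1]$. By (F4) and Lemma
\ref{lem:pairs}(c), $I^\ell$ has the same local backbone as $I$. So the bound
applies to every $[0,1]$-valued function of $(T,o,U(I),M(I))$, and $\varepsilon$
is arbitrary.
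\end{proof}

\subsection{Mixing two kinds of packings}

Let $f(G,I,v)\in[0,1]$ be local of range $R\ge1$, and put
$\bar f(I)=N^{-1}\sum_vf(G,I,v)$. Its extreme values on nearly optimal packings
are
\[
f^+=\lim_{\eta\downarrow0}\limsup_{N\to\infty}\E\max_{I\ \eta\text{-optimal}}\bar f(I),
\qquad
f^-=\lim_{\eta\downarrow0}\liminf_{N\to\infty}\E\min_{I\ \eta\text{-optimal}}\bar f(I).
\]

\begin{lemma}\label{lem:conc}
For every $\varepsilon>0$ there is an $\eta>0$ such that whp
$f^--\varepsilon\le\bar f(I)\le f^++\varepsilon$ for all $\eta$-optimal $I$.
\end{lemma}

\begin{proof}
Let $Y=\max_I\{|I|+tN\bar f(I)\}$ with $0<t\le1$. Changing one edge $xy$ changes
$Y$ by at most a constant times $|B_R(x)|+|B_R(y)|$. The Efron--Stein inequality
gives $\mathrm{Var}\,Y=O(N)$. A maximizer is $t$-optimal. So for small $t$, whp
$Y\le\alpha(G)+tN(f^++\varepsilon/2)$. Every $\eta$-optimal $I$ then has
$\bar f(I)\le f^++\varepsilon/2+\eta/t$. Apply the same argument to $1-f$.
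\end{proof}

Call $v$ a {\it probe} if $\chi_v\ne0$, and a {\it lone} probe if there is no
other probe within distance $2R$. For $0<t\le1$, let $\sigma_t$ be a uniformly
random maximizer, among all packings, of
\begin{equation}\label{eq:W}
W(I)=|I|+t\sum_{v\text{ lone}}\chi_vf(G,I,v).
\end{equation}
It is $t$-optimal. Let $O$ be the set of vertices at distance at least $R$ from
all probes. Adding an edge inside $O$ changes neither $O$, nor the lone probes,
nor their balls. It only removes packings from the competition. Hence
$(\sigma_t,O)$ is insertion tolerant.

The next lemma says that the optimum can, on average, realize the value $f^+$ at
the positive probes and $f^-$ at the negative ones. It is proved by interpolation
in appendix \ref{app:interp}.

\begin{lemma}\label{lem:mix}
If $\delta$ is small enough in terms of $c$ and $R$, then for all $0<t\le1$,
\[
\liminf_{N\to\infty}\frac1N\,\E\sum_v\chi_vf(G,\sigma_t,v)\ \ge\
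\delta\Big(\frac{f^+-f^-}2-C_R\,\delta\Big).
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:law}}

Fix $g$, $r$ and $\varepsilon$, and take $k_0,\varepsilon'$ from Corollary
\ref{cor:tame}. For $k\ge k_0$ put
\[
f(G,I,v)=g\big(B_r(v),U_k(I),M_k(I)\big).
\]
This function is local, of some range $R=R(r,k)$. Indeed, from a sequence of at
most $k$ slides ending on an edge $e$ we may delete all slides which are not
linked to $e$ by a chain of touching or adjacent slides. The remaining ones lie
within distance $2k$ of $e$.

Choose $\delta$ so small that Lemma \ref{lem:mix} applies and
$\PP(o\notin O)\le\varepsilon'$. Let $t\to0$ so slowly with $N$ that the bound of
that lemma persists. Then $\sigma_t$ is asymptotically optimal and insertion
tolerant. Take a local limit $(T,o,I,\chi,O)$.

On the event $\mathcal A$, Lemma \ref{lem:pairs}(b) shows that $f(T,I,o)$ equals
$g_\infty:=g(B_r(o),U(I),M(I))$. Both $\mathcal A$ and $g_\infty$ are determined
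by the tree and its local backbone. By Lemma \ref{lem:blind} they are independent
of $\chi_o$. Therefore
\[
\delta\Big(\frac{f^+-f^-}2-C_R\delta\Big)\le\E\,\chi_of(T,I,o)
\le\E\,\chi_og_\infty+\E\,|\chi_o|1_{\mathcal A^c}\le\delta\varepsilon .
\]
Dividing by $\delta$ and letting $\delta\to0$ gives
\begin{equation}\label{eq:gap}
f^+-f^-\le2\varepsilon .
\end{equation}

Now take one local limit $(T,o,I)$ of a uniformly random densest packing, and let
$\PP_c$ be the law of $(T,o,U(I),M(I))$. In this limit $\E f\in[f^-,f^+]$, and
$|\E f-\E_cg|\le\varepsilon$ by Corollary \ref{cor:tame}. Together with
(\ref{eq:gap}) and Lemma \ref{lem:conc}, this proves (a) with $4\varepsilon$ in
place of $\varepsilon$. Letting $k\to\infty$ in (a), we see that the local
backbone has law $\PP_c$ in every local limit of asymptotically optimal packings.

By Lemma \ref{lem:pairs}(a), $M$ is a matching with one sphere on each edge. Mass
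transport then gives the formula for $1-x_c(c)$. By Corollary \ref{cor:tame}, all
the sets $A(e)$ are almost surely finite. This proves (b). Part (c) follows from
Proposition \ref{prop:tail} with all vertices open, Lemma \ref{lem:pairs}(b) and
the uniform integrability of the degrees. \qed

\subsection{The entropy: proof of Corollary \ref{cor:entropy}}

Fix $\varepsilon\in(0,1/2)$ and apply Proposition \ref{prop:rep} with
$\varepsilon^2$. Whp each densest packing $I$ is taken to a densest packing
$\hat I\in\cC$ in $\ell$ rounds. Choose $k'$ so that the $\PP_c$-probability that
$o$ lies on a pair with $|A(e)|>k'$ is at most $\varepsilon^2$. Let $\hat M$
consist of those edges of $M_{k'}(\hat I)$ which meet no other edge of this set.
Each of them has exactly one end in $\hat I$.

Call a vertex {\it exceptional} for $I$ if it belongs to $I\triangle\hat I$ but
does not lie on an edge of $\hat M$ contained in $I\triangle\hat I$. Take the
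packing $I$ with the most exceptional vertices, and pass to a joint local limit of
$I$, $\hat I$ and the intermediate packings. By Lemma \ref{lem:pairs},
$I\triangle\hat I$ is a union of pairs in this limit, and a pair with
$|A(e)|\le k'$ belongs to $\hat M$. The local backbone has law $\PP_c$. So the
expected maximal number of exceptional vertices is at most
$(\varepsilon^2+o(1))N$.

Classify the densest packings by $\hat I$ and by their exceptional set. By
Markov's inequality, with probability at least $1-2\varepsilon-o(1)$ there are at
most $e^{\varepsilon N}\sum_{i\le\varepsilon N}\binom Ni$ classes. For the largest
class, let $M'$ consist of the edges of $\hat M$ without exceptional vertices. All
packings in the class occupy one end of each edge of $M'$, and they agree
elsewhere. Since $\varepsilon$ is arbitrary, the corollary follows. \qed

\section{Conclusion and outlook}

At every fixed connectivity, the exponential degeneracy of the minimal vertex
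covers is already present inside a single cluster. The local backbone has one
limit law, shared by all nearly minimal covers. The division into frozen vertices
and pairs, found in \cite{WH} below $c=e$, therefore does not depend on replica
symmetry.

Three questions are left open. The first is the true growth of the number of
clusters: the data of \cite{BH} are compatible with $\ln N$, far below our bound.
The second is to describe $\PP_c$ explicitly for general $c>e$. The third is the
convergence of the ground-state entropy per vertex at every $c$. Corollary
\ref{cor:entropy} reduces it to counting the solutions of a 2-SAT formula on
pairs, and Theorem \ref{thm:law} fixes the local structure of these pairs.
However, the number of solutions of a 2-SAT formula is not in general determined
by its local structure.

\appendix

\section{The cavity step}\label{app:cavity}

We prove Lemma \ref{lem:cavity}. Let $X$ be the set of vertices at distance less
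than $k$ from $o$, and put $G^-=G-X$. Condition on $o$, on $X$, on the edges
inside $X$, and on the number of edges leaving each vertex of $X$, together with
the couplings of all these edges. Then $G^-$ is an unconditioned random graph on
the remaining vertices. Up to an error $o(1)$ in total variation, the outer ends
$x_1,\dots,x_d$ of the edges leaving $X$ are independent uniform vertices,
independent of $G^-$. Since $n_o$ is tight, it suffices to work on the event
$n_o\le n$ for fixed $n$. Constants $C$ in this appendix may depend on $n$ and on
all parameters except $N$.

Let $\nu^-$ be the measure defined on $G^-$ in the same way as $\nu$, with the
same blocks. For a vertex at distance at least $2k$ from $o$, being unsettled
means the same in $G$ and in $G^-$. Hence
\begin{equation}\label{eq:factor}
\nu(\sigma)\propto\nu^-(\sigma^-)\,e^{\mu H_B(\sigma_B)}\,\xi(\sigma),
\qquad e^{-\theta n_o}\le\xi\le e^{\theta n_o}.
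\end{equation}
Here $\sigma^-$ is the restriction to $G^-$, and $H_B$ collects the terms of
(\ref{eq:H}) which involve $X$. Setting all spins in $X$ to zero always gives
finite $H_B$. So the law of $\sigma^-$ under $\nu$ is at most $C\nu^-$.

Let $\omega$ be the conditional law of
$\sigma_\partial=(\sigma_{x_1},\dots,\sigma_{x_d})$ under $\nu^-$, given the
pinned spins outside $X$. Let $\omega'$ be the product of its marginals. We claim
that $\|\omega-\omega'\|_{TV}\to0$ in probability. This is the pinning lemma of
\cite{Mo,RT}, whose proof we recall.

Order the $N'$ vertices of $G^-$ at random. Let $s_m\in[0,1]$ be the conditional
entropy under $\nu^-$ of spin number $m+1$, given the order, the first $m$ spins
and the blocks below $b(o)$. Put $s_m=0$ for $m\ge N'$. The sequence $s_m$ is
non-increasing. Given the first $m$ spins and these blocks, the relative entropy
of the law of the next $d$ spins with respect to the product of its marginals has
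mean at most $d(s_m-s_{m+d})$. The set $\Pi\setminus X$ is uniform given its size,
and each size has probability at most $1/(\gamma_0N')$. Those $x_i$ which are
pinned contribute nothing. The mean relative entropy is therefore at most
$d^2/(\gamma_0N')$ when the $x_i$ are distinct, as they are whp. Pinsker's
inequality proves the claim for pinned spins drawn from $\nu^-$. The bound
$C\nu^-$ transfers it to $\nu$.

By (\ref{eq:factor}),
\[
\rho(\tau)\propto\omega(\tau_\partial)\,e^{\mu H_B(\tau)}\,
1\{\tau\text{ agrees with the pinned spins in }X\}\;\bar\xi(\tau),
\]
where $\bar\xi$ is a conditional mean of $\xi$ and obeys the same bounds. Put
$\bar\xi=1$ where it is undefined. Define $\rho'$ by replacing $\omega$ with
$\omega'$, and define $\pi$ by also omitting $\bar\xi$. Then $\pi$ is a product of
vertex and edge weights, so it is a Markov chain when $B$ is a tree. The stated
bounds between $\rho'$ and $\pi$ follow from those on $\bar\xi$.

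It remains to control the normalization. The term $\tau=\sigma_B$ shows that the
normalizing sum of $\rho$ is at least $\omega(\sigma_\partial)/C$. Moreover
$\PP(\omega(\sigma_\partial)\le a,\ n_o\le n)\le C2^na$ for every $a>0$. So the
normalizing sum is bounded away from zero in probability, and
$\|\rho-\rho'\|_{TV}\to0$ in probability. \qed

\section{Differential inequalities for the pairs}\label{app:tail}

We prove Proposition \ref{prop:tail}. The ghost field and the counting of pivotal
edges are adapted from percolation theory \cite{AB,AKN}.

\paragraph{Joining two trees.}
Let $\Lambda_N$ be the empirical law of $(G,\sigma,O)$ seen from its vertices.
Along a further subsequence it converges in distribution to a random law
$\Lambda$, whose mean is the given local limit. Almost surely $\Lambda$ obeys mass
transport and is concentrated on trees with locally optimal packings. It suffices
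to prove the bound for almost every $\Lambda$.

Let $(T,o)$ and $(T',o')$ be independent marked trees of law $\Lambda$, and let
$T\oplus T'$ be obtained by adding the edge $oo'$. Almost every $\Lambda$
satisfies, for all measurable $F\ge0$,
\begin{equation}\label{eq:join}
\E_\Lambda\sum_{y\sim o}F(T,o,y)\ge c\,\E_{\Lambda\otimes\Lambda}
\big[F(T\oplus T',o,o');\ o,o'\text{ open and not both occupied}\big].
\end{equation}
To see this, first take $F$ bounded and local. Multiply (\ref{eq:tol}) by $F/N$
and by a continuous non-negative function of finitely many ball frequencies, both
evaluated in $G_0+xy$, and sum over all variables. For all but a vanishing
fraction of the choices of $(x,y)$, the two vertices are far apart and the new
edge changes the frequencies by $o(1)$. The degrees are uniformly integrable. So
in the limit we get (\ref{eq:join}) integrated against the test function. Hence
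(\ref{eq:join}) holds almost surely for the countably many indicators of ball
types. A monotone class argument extends it to all $F$.

Suppose that $o$ is the empty end of a pair and $o'$ is the occupied end of a
pair. Then the pairs of $T\oplus T'$ are exactly those of $T$ and of $T'$. Indeed,
every sequence of slides in $T'$ remains possible because $o$ is empty. Every
sequence in $T$ remains possible after $o'$ has been vacated by slides in $T'$.
Conversely, no sphere can ever slide along $oo'$, because this would improve the
packing in one of the two trees.

The open pairs with their arrows form an oriented forest. Let $\bE$ denote
integration over trees rooted at an open pair, that is, $\E_\Lambda$ restricted to
the event that $o$ is the occupied end of such a pair. Using the empty end gives
the same measure. It has mass at most one and obeys mass transport between open
pairs. Now (\ref{eq:join}) yields
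\begin{equation}\label{eq:join2}
\bE\sum_{e':\,e\to e'}F(e,e')\ \ge\ c\,(\bE\otimes\bE)\,F(e,e').
\end{equation}
On the right, two independent forests are joined by one new arrow between their
roots. The same inequality holds with all arrows reversed.

\paragraph{The ghost field.}
The following definitions apply to either orientation. Keep each arrow with
probability $q\in(0,1]$. Color each open pair green with probability $1-e^{-h}$,
where $h>0$. We include this independent randomness in $\bE$. Let $C(w)$ be the
set of pairs reachable from $w$ along kept arrows, including $w$. Write $C$ when
$w$ is the root, and put
\[
m(q,h)=\bE\,1\{C\text{ contains a green pair}\}=\bE\big[1-e^{-h|C|}\big].
\]
A kept arrow is {\it pivotal} for $w$ if $C(w)$ contains a green pair but no
longer does so when that arrow is deleted. Let $\piv(q,h)$ be the $\bE$-integral
of the number of pivotal arrows for the root. Russo's formula gives
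\begin{equation}\label{eq:russo}
m(1,h)-m(q,h)=\int_q^1\piv(s,h)\,\frac{ds}s\,.
\end{equation}
For infinite sets $C$, this follows by truncating at a finite depth and using
dominated convergence. The number of pivotal arrows is zero if $C$ has no green
pair. Otherwise it is at most the distance to the nearest green pair in $C$, and
this bound has mean at most $\sum_{i\ge1}e^{-hi}\le1/h$.

\paragraph{An upper bound on the pivotal arrows.}
Call $e\in C(w)$ a {\it fork} of $w$ if all green pairs of $C(w)$ lie in
$C(e)\setminus\{e\}$, and exactly two kept arrows out of $e$ lead to green pairs.
Each $w$ has at most one fork. Let $F(e,e')$ be the expected number of $w$ for
which $e$ is a fork and $e\to e'$ is one of these two arrows. By mass transport,
the left side of (\ref{eq:join2}) is at most $2m$.

In the joined forest, $w$ is counted if $e$ is the tail of a pivotal arrow for $w$
in the first forest, the new arrow is kept, and $C(e')$ contains a green pair.
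Distinct pivotal arrows for $w$ have distinct tails. So the right side is at least
$cq\,m\,\piv$. Since $\piv=0$ when $m=0$, we obtain in both orientations
\begin{equation}\label{eq:pivup}
\piv(q,h)\le\frac2{cq}\,.
\end{equation}

\paragraph{The mean number of reachable pairs.}
Now use the forward orientation, in which all sets $C(w)$ are finite by Lemma
\ref{lem:pairs}(b). Then $m$ is continuously differentiable, and
$m(q,h)\le m(1,h)\to0$ as $h\to0$. Let $F(e,e')$ be the expected number of $w$ for
which $e\to e'$ is pivotal. In the joined forest, $w$ is counted if in the first
forest $C(w)$ contains $e$ and no green pair, the new arrow is kept, and $C(e')$
contains a green pair. Thus $\piv\ge cq\,m\,\bE[|C|e^{-h|C|}]$, which means
\[
\partial_qm\ge c\,m\,\partial_hm .
\]
We deduce that, for $q<1$,
\begin{equation}\label{eq:mup}
m(q,h)\le\frac h{c(1-q)}\,.
\end{equation}
If this fails at $(q_0,h_0)$, choose $a$ with $h_0/(c(1-q_0))<a<m(q_0,h_0)$. Along
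the line $h=h_0-ca(q-q_0)$, the derivative of $m$ with respect to $q$ is at least
$c(m-a)\partial_hm$. So $m$ stays above $a$. But the line reaches $h=0$ at some
$q<1$, where $m$ tends to zero. This is a contradiction.

Dividing (\ref{eq:mup}) by $h$ and letting $h\to0$ gives $\bE|C|\le1/(c(1-q))$. By
mass transport, $\bE|C|$ is the same in both orientations. Since $m\le h\,\bE|C|$,
inequality (\ref{eq:mup}) also holds for reversed arrows.

Finally take $h=1/j$ and $q=1-j^{-1/2}\ge1/2$. In either orientation,
(\ref{eq:russo})--(\ref{eq:mup}) give
\[
m(1,1/j)\le\frac h{c(1-q)}+\frac{2(1-q)}{cq}\le\frac5{c\sqrt j}\,.
\]
At $q=1$ the set $C$ is $\Out^\circ$ or $\In^\circ$. The event $|C|\ge j$ has
measure at most $m(1,1/j)/(1-e^{-1})\le8/(c\sqrt j)$. \qed

\section{The interpolation}\label{app:interp}

We prove Lemma \ref{lem:mix} by the interpolation method of \cite{GT,FL,BGT}.
Salez \cite{Sa} used this method to compare a mixture of two degree distributions
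with its constituents. Here the constituents are the two signs of the probes.

\paragraph{Exposing the probes.}
Let $\Gamma$ be the spanning subgraph of $G$ formed by the edges of the balls
$B_R(v)$ of all probes $v$. A probe is lone exactly when it is the only probe in
its component of $\Gamma$. The set $O$ and the function $W$ are determined by
$\Gamma$ and the marks. Given these, the other edges of $G$ are placed
independently with probability $c/N$ between the vertices of $O$.

For small $\delta$, the components of $\Gamma$ in the Poisson tree are finite.
Indeed, on a path of length $n(2R+1)$ from the root we can select $n$ vertices at
mutual distance at least $2R+1$. If the path lies in $\Gamma$, each of their
disjoint $R$-balls contains a probe. When we sum over paths, the trees hanging off
the path are independent Poisson trees. So the expected number of such paths is at
most $(c^{2R+1}C_R\delta)^n$, which tends to zero.

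Define the {\it type} of a component by its shape, its probes and, for a lone
probe, the sign. By (F2), the number of components of a finite type $\tau$ is
$(a_\tau+o(1))N$ in probability, where $\sum_\tau a_\tau|\tau|=1$. The two signs
of a lone probe have equal frequencies.

\paragraph{A disconnected system.}
Let $n\Phi_n^\pm$ be the expected maximum of (\ref{eq:W}) on $G_{n,c/n}$ when all
probes have sign $\pm1$. Choose an $\eta$-optimal packing with extreme $\bar f$
before drawing the probes. The expected number of probes which are not lone is at
most $C_R\delta^2n$. Letting $\eta\to0$ we find
\begin{equation}\label{eq:pure}
\limsup_n\Phi_n^+\ge\alpha_c+t\delta(f^+-C_R\delta),\qquad
\limsup_n\Phi_n^-\ge\alpha_c-t\delta f^- .
\end{equation}
Take $n_+$ and $n_-$ large along subsequences attaining these limits, and let $N$
be much larger. Split half of the $N$ vertices into groups of size $n_+$ and the
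other half into groups of size $n_-$, ignoring a bounded remainder. On each group
$V_i$, of size $n_i$, put an independent copy of $G_{n_i,c/n_i}$ with probes of
the corresponding sign. The expected maximum of the total objective $W$ is
$N(\Phi^+_{n_+}+\Phi^-_{n_-})/2+o(N)$. Let $\Gamma'$ and $O'$ be the unions of the
exposed subgraphs and of the open sets.

\paragraph{Reconnecting.}
Keep $\Gamma'$ and $W$ fixed. For $u\in[0,1]$, replace the other edges by a
Poisson process of ordered pairs $(x,y)\in O'\times O'$ with intensity
\[
u\,\frac c{2N}+(1-u)\sum_i\frac c{2n_i}\,1\{x,y\in V_i\}.
\]
A loop forbids its vertex. One edge changes the maximum by at most $2$, since each
vertex lies in the ball of at most one lone probe. So at $u=0$ and at $u=1$,
passing between Poisson edges and independent simple edges costs $O(1)$ per group.

Let $X_s$ be the set of open vertices which belong to every packing with
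$W\ge\max W-s$. Adding the edge $(x,y)$ lowers the maximum by exactly
$\int_0^\infty1\{x,y\in X_s\}\,ds$. By the Cauchy--Schwarz inequality,
\[
\frac d{du}\,\E\max W=\frac c2\,\E\int_0^\infty
\Big(\sum_i\frac{|X_s\cap V_i|^2}{n_i}-\frac{|X_s|^2}N\Big)ds\ \ge\ 0 .
\]

It remains to compare the system at $u=1$ with the original one. Match components
of $\Gamma'$ and $\Gamma$ of equal type, and use the same random edges between
matched open vertices. The expected fraction of unmatched vertices tends to zero
as $N\to\infty$ and then $n_\pm\to\infty$. Deleting the unmatched components
changes either maximum by at most twice their number of vertices. With
(\ref{eq:pure}) we conclude that, on $G$,
\[
\liminf_{N\to\infty}\frac1N\,\E\max W\ge\alpha_c+t\delta
\Big(\frac{f^+-f^-}2-C_R\delta\Big).
\]
Now use $|\sigma_t|\le\alpha(G)$ and (F1), and divide by $t$. Including the probes
which are not lone changes the expected sum by at most $C_R\delta^2N$. This proves
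Lemma \ref{lem:mix}. \qed

\end{document}
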